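\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\nxt}{{\bigcirc}}
\newcommand{\always}{\Box}
\newcommand{\sometimes}{\Diamond}
\newcommand{\until}{\mathbin{U}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\lid}[2]{\mathtt{e}_{#1}(#2)}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\Acts}{\mathit{Acts}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\clock}{\mathtt{clock}}
\newcommand{\delay}{\mathtt{delay}}
\newcommand{\init}{\mathtt{init}}
\newcommand{\step}{\mathtt{step}}
\newcommand{\acc}{\mathtt{accept}}
\newcommand{\blank}{{\sqcup}}

\title{A Short Proof of the Model Checking Complexity\\ of Epistemic Strategy Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and van der Meyden showed that model checking their epistemic strategy logic is
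EXPSPACE-complete, and PSPACE-complete for its CTL-based fragment. This paper gives a short proof.
The EXPSPACE lower bound needs no binary counter: a one-line formula defines de Bruijn sequences,
and these measure exponential delays. Both upper bounds come from a single procedure.
The upper bounds hold for every PTIME-presented class of memoryless strategies. The lower bounds
need only that the class is nonempty on one fixed environment.
\end{abstract}

\section{Introduction}

The epistemic strategy logic ESL of Huang and van der Meyden \cite{HM14} extends CTL$^*$ with
knowledge operators and with quantifiers over global states, which record the agents' strategies.
The main theorem of \cite{HM14}, proved in the full version \cite{HM18}, says that model checking
ESL is EXPSPACE-complete, and PSPACE-complete when the temporal operators are those of CTL.

The most laborious part of such a result is the EXPSPACE lower bound. A run has to spell out a
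computation whose configurations are exponentially long, and a short formula has to relate each
tape cell to the same cell one configuration later. The usual solution writes a binary address beside
each cell. However, the formula must then also describe the layout of the addresses and how they are
initialized, incremented and reset, and the simulation has to be threaded through this layout.

The present paper removes that machinery. Each cell occupies one moment of time and carries one extra
bit, and its address is simply the next $k$ of these bits. We ask only that \emph{every address
recurs} and that \emph{each address determines the following bit}. This forces the addresses to
repeat with period exactly $2^k$. Their order is never specified, so there is no arithmetic to do.
For the upper bounds, one recursive procedure serves both the full logic and the fragment.

The proof imports no complexity result about a temporal or epistemic logic. It uses textbook facts
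about Turing machines, Euler circuits, Savitch's algorithm, and the PSPACE-hardness of quantified
Boolean formulas. The upper bounds cover every PTIME-presented class of strategies. Hardness needs a
nonemptiness condition, tacit in \cite{HM14}, since the empty class generates no runs. We require
nonemptiness on just one environment.

\subsection{Temporal epistemic logic with state quantifiers}

We recall the definitions of \cite{HM14,HM18}. Formulas are given by
\[
\phi ::= p \mid \lid{i}{x} \mid \neg\phi \mid \phi\lor\phi \mid \exists x.\phi \mid
\nxt\phi \mid \phi\until\phi \mid A\phi \mid D_G\phi \mid C_G\phi ,
\]
where $p$ is a proposition, $x$ a variable, $i$ the index of a component of global states, and $G$ a
set of indices. We use the customary abbreviations $\mathit{true}$, $\land$, $\rimp$, $\forall$,
$\sometimes$, $\always$, and write $\nxt^j$ for $j$ copies of $\nxt$.

A \emph{system} is a set of \emph{runs}, which are infinite sequences $r$ of global states labelled by
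propositions. A \emph{point} is a pair $(r,m)$ of a run and a time. Put $(r,m)\sim_i(r',m')$ when
$r(m)$ and $r'(m')$ agree in component $i$, and let $\sim^D_G=\bigcap_{i\in G}\sim_i$ and
$\sim^C_G=(\bigcup_{i\in G}\sim_i)^*$. For $G=\emptyset$ these are the universal and the identity
relation, respectively. A \emph{context} $\Gamma$ assigns to variables global states that occur in the
system. Propositions, Boolean connectives, $\nxt$ and $\until$ are read along the run as in linear
temporal logic (LTL). At a point $(r,m)$, under $\Gamma$:
\begin{itemize}
\item $\lid{i}{x}$ holds if $r(m)$ and $\Gamma(x)$ agree in component $i$;
\item $\exists x.\phi$ holds if $\phi$ holds at $(r,m)$ under $\Gamma[g/x]$, for some global state $g$
occurring in the system;
\item $A\phi$ holds if $\phi$ holds at $(r',m)$ for every run $r'$ that agrees with $r$ at times
$0,\dots,m$;
\item $D_G\phi$ and $C_G\phi$ hold if $\phi$ holds at all points related to $(r,m)$ by $\sim^D_G$ and
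$\sim^C_G$, respectively.
\end{itemize}
In the \emph{CTL-based fragment}, every $\nxt$ and $\until$ stands immediately under $A$ or under
$\neg A\neg$.

\subsection{Strategic Environments}

A finite \emph{environment} $E=\langle S,I,\Acts,\to,\{O_i\}_{i\in\Ags},\pi\rangle$ has states $S$,
initial states $I\subseteq S$, joint actions $\Acts=\prod_{i\in\Ags}\Acts_i$, transitions
${\to}\subseteq S\times\Acts\times S$, an observation function $O_i$ on $S$ for each agent, and a
labelling $\pi$ of states by sets of propositions. Every state has a successor under every joint
action. A \emph{joint strategy} $\alpha$ gives a nonempty set $\alpha_i(s)\subseteq\Acts_i$ for each
agent $i$ and state $s$. Thus strategies are memoryless.

We identify a global state with a pair $(s,\alpha)$. Its components are $s$ at index $e$, the
observation $O_i(s)$ at index $i$, and $\alpha_i$ at index $\sigma(i)$. Its label is $\pi(s)$.
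Draw an edge from $(s,\alpha)$ to $(s',\alpha)$ if some transition $(s,a,s')$ has $a_i\in\alpha_i(s)$
for all $i$. For a set $\Sigma$ of joint strategies, the runs of the system $\I(E,\Sigma)$ are the
infinite paths of this graph that start in $I\times\Sigma$. The logic ESL is the language above,
interpreted in these systems.

\section{An Application: Exponential Delays}

For a finite nonempty set $\Delta$ of propositions, let $E_\Delta$ have one agent, named $1$, one
action, and
\[
S=I=\{0,1\}\times\Delta,\qquad {\to}=S\times\Acts\times S,\qquad O_1(b,c)=b,\qquad \pi(b,c)=\{c\}.
\]
There is exactly one joint strategy, and it generates all sequences $(b_0,c_0)(b_1,c_1)\cdots$ as
runs. We use variables only in atoms $\lid{1}{x}$, so in effect they range over bits, and
$\lid{1}{x}$ holds at time $t$ just when $b_t=x$.

Let $k\ge2$ and $N=2^k$. Call $v_t=b_t\cdots b_{t+k-1}$ the \emph{address} of time $t$. With
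$\bar x=x_0,\dots,x_{k-1}$, the formula $W=\bigwedge_{j<k}\nxt^j\lid{1}{x_j}$ says that the current
address is $\bar x$. Define
\begin{align*}
\clock &= \forall\bar x.\bigl(\always\sometimes W\ \land\
  \exists y.\always(W\rimp\nxt^k\lid{1}{y})\bigr),\\
\delay(\chi,\psi) &= \exists\bar x.\bigl(W\land\nxt((\chi\land\neg W)\until(\psi\land W))\bigr),
\end{align*}
where $\chi$ and $\psi$ contain no variables.

\begin{lemma}\label{lem:clock}
Some bit sequence $(b_t)$ makes $\clock$ true at time $0$, whatever the $c_t$ are. On any run where
$\clock$ is true at time $0$, the formula $\delay(\chi,\psi)$ holds at time $t$ iff $\chi$ holds at
times $t+1,\dots,t+N-1$ and $\psi$ holds at time $t+N$.
\end{lemma}

\begin{proof}
The formula $\clock$ says that every word in $\{0,1\}^k$ occurs infinitely often as an address, and
that $v_t$ determines $b_{t+k}$. The second condition means that $v_{t+1}=F(v_t)$ for a fixed map $F$.

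For existence, regard each word of length $k$ as an edge from its prefix of length $k-1$ to its suffix
of length $k-1$. The resulting graph is strongly connected, with all in-degrees and out-degrees equal
to $2$, so it has an Euler circuit. Go round this circuit forever. Consecutive edges overlap in $k-1$
bits, so they are the addresses of a bit sequence. Each of them recurs, always with the same successor.

Now suppose $\clock$ holds. As $v_0$ recurs, its orbit under $F$ is a cycle. As all $N$ words occur,
this cycle has length $N$. So the first time after $t$ with address $v_t$ is $t+N$. When
$\delay(\chi,\psi)$ is evaluated at $t$, its first conjunct forces $\bar x=v_t$, and the until can then
be fulfilled only at $t+N$.
\end{proof}

For example, with $k=3$ the bit sequence $(00010111)^\omega$ satisfies $\clock$.

\section{Model Checking}

A class $\Sigma$ assigns a set $\Sigma(E)$ of joint strategies to each environment $E$. It is
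\emph{PTIME-presented} if $\alpha\in\Sigma(E)$ can be tested in polynomial time. The \emph{model
checking problem} for $\Sigma$ takes an explicitly listed finite environment $E$, a formula $\phi$, and
a context $\Gamma$ for the free variables of $\phi$. It asks whether $\phi$ holds under $\Gamma$ at
$(r,0)$ for every run $r$ of $\I(E,\Sigma(E))$.

\begin{theorem}\label{thm:main}
There is a fixed environment $E_0$ such that the following hold for every PTIME-presented class
$\Sigma$.
\begin{enumerate}
\item Model checking ESL is in EXPSPACE, and model checking its CTL-based fragment is in PSPACE.
\item If $\Sigma(E_0)\ne\emptyset$, these problems are EXPSPACE-complete and PSPACE-complete,
respectively, even for sentences over $E_0$.
\end{enumerate}
\end{theorem}

Part 2 applies to every class that always provides a strategy. In particular it applies to the four
classes named in \cite{HM14}: all, uniform, deterministic, and uniform deterministic strategies.

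\subsection{Lower bounds}

Fix a deterministic one-tape Turing machine $M$ that decides an EXPSPACE-complete language in
exponential space. An input $w$ of length $n\ge1$ is written in cells $1,\dots,n$ of an otherwise blank
tape. (Treat the empty input as one blank.) We may assume that the head starts at cell $1$ and stays in
cells $1,\dots,N-1$, where $N=2^k$ and $k\ge2$ is a polynomial in $n$. A halting configuration is
repeated forever.

Let $\Delta$ consist of the tape symbols, including the blank $\blank$, and the pairs of a control
state and a tape symbol, which mark the head. The next content of a cell is a function
$f:\Delta^3\to\Delta$ of the present contents of its left neighbour, itself and its right neighbour.
Take $E_0=E_\Delta$. If $\Sigma(E_0)\ne\emptyset$, then $\I(E_0,\Sigma(E_0))$ is the system of
Section~2.

\paragraph{The full logic.}
Put $L=N+n$, and let $u_0,\dots,u_n\in\Delta$ be the initial contents of cells $0,\dots,n$. The
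\emph{history} of $M$ on $w$ is the infinite word that lists cells $0,\dots,L-1$ of each configuration
in turn. Cells $-1$, $0$, $L-1$ and $L$ always contain $\blank$, so every letter of the history after
the first has the same neighbours there as on the tape. Hence the history satisfies
\begin{equation}\label{eq:history}
c_0\cdots c_L=u_0\cdots u_n\,\blank^N,\qquad\quad
c_{t+1+L}=f(c_t,c_{t+1},c_{t+2})\quad(t\ge0).
\end{equation}
It is the only solution, since $L\ge2$ and so each letter after $c_L$ is determined by earlier ones.
By Lemma~\ref{lem:clock}, on a run satisfying $\clock$ the two conditions in \eqref{eq:history} are
expressed by
\begin{align*}
\init &= \Bigl(\bigwedge_{j\le n}\nxt^j u_j\Bigr)\land\nxt^n\delay(\blank,\blank),\\
\step &= \always\bigwedge_{d,d',d''\in\Delta}
 \Bigl((d\land\nxt d'\land\nxt^2 d'')\rimp\nxt^{n+1}\delay(\mathit{true},f(d,d',d''))\Bigr).
\end{align*}
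So on every run satisfying $\clock\land\init\land\step$, the sequence $(c_t)$ is the history. Such a
run exists: pair the history with the bit sequence of Lemma~\ref{lem:clock}. Let $\acc$ be the
disjunction of the letters that contain the accepting state. Then $M$ accepts $w$ iff the sentence
\[
(\clock\land\init\land\step)\rimp\sometimes\acc
\]
holds at the start of every run. This sentence is computable from $w$ in polynomial time, which proves
EXPSPACE-hardness.

\paragraph{The CTL-based fragment.}
Given a closed quantified Boolean formula, keep its quantifiers and replace each atom $x$ by
$\lid{1}{x}$. At any point, the choice of $x$ can make $\lid{1}{x}$ either true or false. So the new
sentence has, at every point, the truth value of the original. It contains no temporal operator, which
proves PSPACE-hardness.

\subsection{Upper bounds}

Savitch's algorithm \cite{Sav70} decides reachability in a graph whose vertices are strings of length
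at most $\ell$ in deterministic space $O(\ell^2)$, given oracles for the vertices and edges. It extends
to LTL by the standard tableau argument \cite{SC85,LP85,VW86}, which we include for completeness.

\begin{lemma}\label{lem:ltl}
Consider a graph whose vertices are strings of length at most $\ell$, labelled by atoms. Given oracles
for its vertices, edges and labels, one can decide whether all infinite paths from a vertex $g$ satisfy
an LTL formula $\theta$ in deterministic space polynomial in $\ell+|\theta|$.
\end{lemma}

\begin{proof}
A \emph{node} is a pair $(h,T)$, where $h$ is a vertex and $T$ is a set of subformulas of $\theta$ that
agrees with $h$ on atoms and respects $\neg$ and $\lor$. Join $(h,T)$ to $(h',T')$ if there is an edge
from $h$ to $h'$ and, for all temporal subformulas of $\theta$,
\[
\nxt\chi\in T\iff\chi\in T',\qquad
\chi\until\psi\in T\iff\psi\in T\text{ or }(\chi\in T\text{ and }\chi\until\psi\in T').
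\]
A node \emph{settles} $\chi\until\psi$ if $\psi\in T$ or $\chi\until\psi\notin T$. An infinite path of
nodes is \emph{fair} if it settles every until subformula infinitely often. Labelling a path of the
graph with its true subformulas gives a fair path. Conversely, on a fair path each $T$ is the set of
true subformulas, by structural induction. Indeed, a true until propagates backwards from its witness,
and an until in $T$ propagates forwards, together with $\chi$, until fairness supplies $\psi$.

Thus $\theta$ fails on some path from $g$ iff a fair path starts at some $(g,T)$ with $\theta\notin T$.
This holds iff such a node reaches a node that lies on a cycle and is, for each until subformula,
mutually reachable with a node settling it. Enumerate the candidates and apply Savitch's algorithm.
\end{proof}

Now take an instance $E,\phi,\Gamma$ of model checking. Global states, and contexts for the variables
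of $\phi$, have polynomial length, and edges and initial global states can be recognized in polynomial
time. Every global state has a successor, so the set $V$ of those occurring in the system is the set
reachable from $I\times\Sigma(E)$. By Savitch's algorithm, $V$ and the relations $\sim^D_G$ and
$\sim^C_G$ induced on $V$ are decidable in polynomial space.

Delete all operators $C_\emptyset$, which have no effect, and call $A$, $D_G$ and the remaining $C_G$
\emph{boxes}. To a box $B$ associate the relation $R_B$ on $V$ given by equality, $\sim^D_G$ or
$\sim^C_G$, respectively. A prefix of a run can be continued by any infinite path from its last state.
So, by induction on formulas, truth at $(r,m)$ depends only on the context and the path
$r(m)r(m+1)\cdots$, and
\begin{equation}\label{eq:box}
B\psi\text{ holds at }(r,m)\iff
\psi\text{ holds on all infinite paths from all }h\in V\text{ with }r(m)\mathrel{R_B}h.
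\end{equation}
Call $\chi$ a \emph{state formula} if each of its occurrences of $\nxt$ and $\until$ is within the scope
of a box. Its truth depends only on the context and the current global state.

Every formula $\psi$ and context $\Gamma$ give an equivalent LTL formula $[\psi]_\Gamma$ over $V$. If
$\psi$ is a state formula, $[\psi]_\Gamma$ is an atom, named $(\psi,\Gamma)$, that is true where $\psi$
holds under $\Gamma$. Otherwise the translation commutes with $\neg$, $\lor$, $\nxt$ and $\until$, and
\[
[\exists x.\chi]_\Gamma=\bigvee_{h\in V}[\chi]_{\Gamma[h/x]}.
\]

We evaluate a state formula at $g\in V$ under $\Gamma$ recursively.
\begin{itemize}
\item For $p$, $\lid{i}{x}$, $\neg$, $\lor$ and $\exists x$, follow the definition, trying the values
of $x$ one at a time.
\item For $B\psi$, use \eqref{eq:box}: apply Lemma~\ref{lem:ltl} to $[\psi]_\Gamma$ at each $h\in V$ with
$g\mathrel{R_B}h$ in turn. Answer each query about an atom by a recursive call.
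\end{itemize}
To solve the instance, evaluate $A\phi$ at every element of $I\times\Sigma(E)$.

Every recursive call is to a proper subformula, so the recursion has depth $O(|\phi|)$. Each level uses
space polynomial in the size of the input and of the formula $[\psi]_\Gamma$ that it handles, if any.
It remains to bound that formula, whose atoms have names of polynomial length.

In general, $[\psi]_\Gamma$ has $O(|\phi|\cdot|V|^{|\phi|})$ symbols. This is exponential in a
polynomial of the input size, so the procedure runs in exponential space. In the CTL-based fragment, the
argument $\psi$ of a box is either a state formula, or one temporal operator applied to state formulas
and possibly negated. Then $[\psi]_\Gamma$ has at most two atoms and two operators, so the same
procedure runs in polynomial space. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusions}

The complexity classification is due to Huang and van der Meyden, and the closest earlier proof is
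theirs \cite{HM18}.\footnote{The details attributed here to \cite{HM18,GKS12,KL16} are recalled from
memory. No proof above depends on them.} It simulates a Turing machine using binary cell addresses. It
obtains the EXPSPACE upper bound by expanding quantifiers into disjunctions, an idea we keep, and
appealing to model checking for CTL$^*$ with knowledge. It then gives a separate algorithm for the
CTL-based fragment, with cases for the CTL operators. Here the counter is replaced by
Lemma~\ref{lem:clock}, and neither the external epistemic result nor the second algorithm is needed.
Related EXPSPACE bounds are known for LTL with variables \cite{GKS12} and for hybrid CTL$^*$
\cite{KL16}. For an example of the binary address method in another setting, see
\cite[Section~5.3]{DMW15}.

The ingredients of the lower bound are classical. The bit sequences satisfying $\clock$ are the
periodic de Bruijn sequences, and their construction from Euler circuits is well known
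\cite{dB46,Good46}, as is the use of shift registers in place of counters \cite{Gol67}. Describing a
computation in temporal logic follows Sistla and Clarke \cite{SC85}, and gaining an exponential by
measuring a long distance succinctly goes back to Meyer and Stockmeyer \cite{MS72}. Storing an address
and waiting for its next occurrence is a standard device. The reduction from quantified Boolean formulas
is familiar from hybrid logic \cite{FR06}. The upper bound adapts the reduction of CTL$^*$ to LTL of
Emerson and Lei \cite{EL87}, with labels recomputed on demand to save space, as in \cite{KVW00}.

The contribution of this paper is the observation that recurrence and determinism of sliding addresses,
each of which ESL states directly, can replace the counter. We are not aware of an earlier use of this
observation for these logics. The resulting hard sentences use a fixed environment with one agent and
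one action, and contain no knowledge operator, path quantifier or strategy index. Quantification over
bits, combined with linear time, is enough.

\end{document}
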